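# Two Spare Neurons per Layer Suffice for Mean-Square Alignment of Networks with Separated Units on Any Domain Graph

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network of networks gives each domain its own neural network and penalizes squared parameter distances along a domain graph. Hidden units can be permuted, so every pair of neighboring networks may match well while no choice of orderings works for the whole graph. We determine how much this costs. The *price of alignment* is the least penalty attainable without changing any network's function, divided by the penalty obtained when each edge is matched separately.

We study multilayer perceptrons whose units have bounded weights and are separated from one another within each layer. For a fixed architecture and $K$ domains, the price is $O(K)$ at the original width, $O(\log K)$ with one spare unit per layer, and $O(1)$ with two. These bounds hold for every graph, depth and activation. The orders $K$ and $\log K$ are attained by ReLU networks with one hidden layer. On a ReLU family of width $m$, the price with two spare units lies between $\Omega(m)$ and $O(m\log^4 m)$, so our bound is also nearly optimal in the width. The two-unit bound comes from a randomized canonical form, which each domain computes separately from shared randomness and which is Lipschitz in mean square.

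**CCS CONCEPTS:** Computing methodologies → Transfer learning; Neural networks.

**KEYWORDS:** network of networks, parameter smoothness, permutation symmetry, overparameterization

## 1 INTRODUCTION

Data from different places, times or populations rarely follow one distribution. A common response is to keep one model per domain and pull the models of related domains together [11, 22]. The TENON framework of Wu, He and Tong [23] does this with neural networks. Each node of a domain graph carries a network, and the objective charges the squared parameter distance between adjacent nodes. The premise is that related domains have nearby parameters. The generalization bound in [23] accordingly contains the value of this penalty at the optimal parameters, but that value is not estimated.

For neural networks, the premise has two meanings. Locally, two related networks are close *after their hidden units are matched*. Globally, the penalty needs one ordering per network that serves all of its neighbors at once. The linearized networks analyzed in [23] have no permutation symmetry, so the distinction does not arise there.

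At finite width the distinction matters. Place $K$ domains on a ring, and let two hidden units slowly trade places as we go around it. Edge by edge, the squared distances sum to $O(1/K)$. Yet any choice of orderings has a jump somewhere, which costs $\Omega(1)$. A spare unit removes the jump, because it can hold one of the two units during the exchange. On a two-dimensional graph, however, two exchanges can cross and compete for the spare. This suggests that the number of spare units must grow with the dimension of the graph.

We show that two are enough for the quadratic penalty, on every graph. The networks must have bounded weights and separated units, as defined in Section 3. Our contributions are as follows.

- **Framework:** For such networks of any depth and activation, we bound the price of alignment by $O(K)$, $O(\log K)$ and $O(1)$ with zero, one and two spare units per layer. The last bound does not depend on the depth.
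- **Lower bounds:** The first two orders are attained by shallow ReLU networks, even if the competing bounded networks need only be approximately correct. For exact representation, $s$ spare units leave a price of $\Omega(m/s)$ when $1\le s\le cm$, where $m$ is the width and $c$ is a constant.
- **Algorithm:** The two-unit bound is achieved by a polynomial-time randomized map that never looks at the graph. For Lipschitz losses, it gives generalization and weight-averaging guarantees in terms of pairwise matching distances.

Section 2 reviews earlier work and Section 3 states the problem. Section 4 presents the main theorems, Section 5 gives the algorithm and its consequences, and Section 6 concludes. The paper is theoretical, and all proofs are in the appendix.

## 2 RELATED WORK

### 2.1 Alignment and Overparameterization

Permutation matching underlies model merging [1], and cycle-consistent variants match several networks together [8]. Sharma et al. [20] distinguish pairwise from simultaneous linear connectivity and conjecture that width helps with the latter. Our question is a metric counterpart of theirs. We do not address their conjecture, which concerns independently trained networks.

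The closest positive result is due to Şimşek et al. [21]. They show that one extra neuron per layer connects the permuted copies of a network by function-preserving paths. We use the same duplication of units; see also [19]. Connectivity handles one exchange at a time and does not bound the penalty on a general graph.

The closest negative results are of two kinds. Dym, Lawrence and Siegel [9] prove that unordered point sets in dimension at least two have no continuous canonical ordering. For $m$ distinct points in $\mathbb R^D$, they restore continuity by mixing up to $(m-1)D$ complete orderings. Li and Anantharam [14] show that simultaneous couplings can be unboundedly worse than pairwise ones for squared Euclidean cost. We add two units rather than complete copies, and obtain a Lipschitz bound in mean square. Two extra dimensions also appear in the landscape theorem of McRae and Boumal [16] for orthogonal synchronization, which is a different problem.

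### 2.2 Tools

Several ingredients are borrowed.

- Random projection onto a low-dimensional skeleton goes back to Federer and Fleming [12]. Hardt and Lin [13] used a related projection to build finite-energy maps into simply connected targets.
- Our space of routings is a version of the Hom complex whose connectivity was determined by Babson and Kozlov [2]. We fill its loops by combing [10].
- We round with exponential clocks [5] and assign slots by random priorities, in the spirit of memoryless worker-task assignment [3].
- The logarithmic lower bound is a vortex energy [4]. The obstruction behind it is of the kind used for $k$-regular embeddings [7].

## 3 PROBLEM DEFINITIONS

Matrix norms are Frobenius norms unless marked otherwise. The letters $c,C$ denote positive absolute constants unless a dependence is stated.

A network $\theta=(W_l,c_l)_{l=1}^{L+1}$ with hidden widths $m_1,\dots,m_L\le m$ computes
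$$z_0=x,\qquad z_l=\sigma(W_lz_{l-1}+c_l),\qquad f(x;\theta)=W_{L+1}z_L+c_{L+1},$$
where $\sigma:\mathbb R\to\mathbb R$ is arbitrary. A unit of layer $l$ has *incoming weights*, a row of $[W_l,c_l]$, and *outgoing weights*, a column of $W_{l+1}$. The network is *$b$-bounded* if all these vectors have norm at most $b$. Let $\pi$ range over permutations of the units within each hidden layer, and put
$$\operatorname{dist}(\theta,\theta')=\min_\pi\|\theta-\pi\theta'\|.$$

Given domain similarities $d_{kk'}\ge0$ and networks $\Theta=(\theta_1,\dots,\theta_K)$, define
$$\mathcal E(\Theta)=\sum_{k<k'}d_{kk'}\|\theta_k-\theta_{k'}\|^2,\qquad \mathcal E_0(\Theta)=\sum_{k<k'}d_{kk'}\operatorname{dist}(\theta_k,\theta_{k'})^2 .$$
The quantity $\mathcal E$ is the parameter smoothness term of [23] without degree normalization. The two agree up to a factor when all degrees are equal. The label consistency and label smoothness terms of [23] depend only on the functions $f(\cdot;\theta_k)$.

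A permutation-closed class $\mathcal N$ of $b$-bounded networks is *$(b,\gamma,D)$-regular* if each hidden unit has a *signature* $\varphi_{l,i}(\theta)\in\mathbb R^D$ with three properties.

1. Permuting the units permutes their signatures accordingly.
2. $\sum_{l,i}\|\varphi_{l,i}(\theta)-\varphi_{l,i}(\theta')\|^2\le\|\theta-\theta'\|^2$.
3. The units are *separated*: $\|\varphi_{l,i}(\theta)-\varphi_{l,i'}(\theta)\|\ge\gamma$ for $i\ne i'$.

In the first layer, one can use the incoming weights as signatures. In deeper layers, one can use the sorted row of $W_l$ together with the bias, padded with zeros. These choices always satisfy the first two properties, and any finite family of generic networks satisfies the third for some $\gamma>0$.

**Problem Definition 1 (Alignment with Spare Units).** *Given $\theta_1,\dots,\theta_K\in\mathcal N$ with $\mathcal E_0(\Theta)>0$, find $2b$-bounded networks $\tilde\theta_k$ with hidden widths $m_l+s$ such that $f(\cdot;\tilde\theta_k)=f(\cdot;\theta_k)$ and $\mathcal E(\tilde\Theta)$ is small. The infimum of $\mathcal E(\tilde\Theta)/\mathcal E_0(\Theta)$ is the price of alignment with $s$ spare units.*

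The weight bound prevents ReLU networks from hiding changes by rescaling.

## 4 PROPOSED FRAMEWORK

### 4.1 Routing Units to Slots

We call the units of the widened layer *slots*. A *routing* of $m$ units to $h$ slots is a matrix $Y\in[0,2]^{m\times h}$ in which every column has at most one nonzero entry and every row has an entry equal to $2$. Let $\mathcal X(m,h)$ be the set of routings. Define
$$B_{ji}=\min(Y_{ij},1),\qquad A_{ij}=\frac{(Y_{ij}-1)_+}{\sum_{j'}(Y_{ij'}-1)_+}.$$
As $Y_{ij}$ grows from $0$ to $1$, slot $j$ copies the incoming weights of unit $i$. As it grows from $1$ to $2$, the slot takes a share of that unit's outgoing weights.

Given routings $Y_l\in\mathcal X(m_l,m_l+s)$, let $\theta[Y]$ have weights $B_lW_lA_{l-1}$ and biases $B_lc_l$, where $A_0$ and $B_{L+1}$ are identity matrices.

**Lemma 2.** *Let $s\le2$, and let $\theta,\theta'$ be $b$-bounded. Then $\theta[Y]$ computes $f(\cdot;\theta)$, is $\sqrt3\,b$-bounded, and has $\|\theta[Y]\|^2\le3\|\theta\|^2$. Moreover,*
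$$\|\theta[Y]-\theta'[Y']\|^2\le C\Big(\|\theta-\theta'\|^2+b^2\sum_l\|Y_l-Y_l'\|^2\Big).$$

### 4.2 Upper Bounds

**Theorem 3 (Two Spare Units Suffice).** *Let $\mathcal N$ be $(b,\gamma,D)$-regular. There is a random map $\Psi$ from $\mathcal N$ to networks with two more units per hidden layer such that:*

1. *$\Psi\theta$ computes the same function as $\theta$, is $\sqrt3\,b$-bounded, and has $\|\Psi\theta\|^2\le3\|\theta\|^2$;*
2. *$\Psi(\pi\theta)=\Psi\theta$ for every $\pi$;*
3. *for all $\theta,\theta'\in\mathcal N$,*
$$\mathbb E\|\Psi\theta-\Psi\theta'\|^2\le\Gamma\operatorname{dist}(\theta,\theta')^2,\qquad \Gamma=C\Big(1+\frac{b^2D^2}{\gamma^2}\,m\log^2(2m)\Big).$$

*In particular, the price of alignment with two spare units is at most $\Gamma$ on every domain graph.*

The first two properties hold for every realization of $\Psi$. Hence widening by two units lets the TENON objective keep the loss of any family in $\mathcal N$ while paying at most $\Gamma\mathcal E_0$ for parameter smoothness.

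**Theorem 4 (Fewer Spare Units).** *Let $\mathcal N$ be $(b,\gamma,D)$-regular. On every graph with $K\ge2$ domains, the price is at most $C'K$ with no spare unit and at most $C'\log K$ with one. Here $C'$ depends only on the hidden widths and on $b,\gamma,D$.*

### 4.3 Lower Bounds

One family gives all our lower bounds. Let $m\ge4$ be even. Choose unit vectors $v_1,\dots,v_{m/2}$ in dimension $O(\log m)$ with $|\langle v_i,v_{i'}\rangle|\le1/2$ for $i\neq i'$; normalized random sign vectors will do. For $z\in\mathbb R^{m/2}$, set
$$w_{i,\pm}(z)=\frac{(v_i,\ \pm\cos\pi z_i,\ \pm\sin\pi z_i)}{\sqrt2},\qquad f_z^*(x)=\sum_{i,\pm}\operatorname{ReLU}\big(\langle w_{i,\pm}(z),x\rangle\big).$$
Adding $1$ to $z_i$ exchanges the two units of pair $i$ and leaves $f^*_z$ unchanged. With incoming weights as signatures, the permutation closure of this family is $(1,2^{-1/2},O(\log m))$-regular.

The *$q$-torus instance* has the unit-weight grid $(\mathbb Z/n)^q$ as its graph, with $n\ge3$. Domain $k$ has standard Gaussian inputs and labels $f_z^*(x)$, where $z=(k/n,0,\dots,0)$. Thus $K=n^q$ and $\mathcal E_0\le q\pi^2n^{q-2}$. The *error* of a network on a domain is its mean squared error. In the next two results, all networks have one hidden ReLU layer.

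**Theorem 5 (Two Spare Units Are Necessary).** *Fix $b\ge1$.*

*(a) There are $c',C',\eta>0$, depending only on $m$ and $b$, with the following property. Let $s\in\{0,1\}$ and $q=s+1$. Suppose that $b$-bounded networks $\tilde\Theta$ of width $m+s$ have error at most $\eta$ on all but a fraction $\beta$ of the $q$-torus instance. Then*
$$n^{2-q}\,\mathcal E(\tilde\Theta)\ \ge\ \begin{cases}c'\min(n,1/\beta)-C', & s=0,\\ c'\log\min(n,1/\beta)-C', & s=1.\end{cases}$$
*In particular, the price is $\Omega(K)$ with no spare unit and $\Omega(\log K)$ with one.*

*(b) There is $c_b>0$, depending only on $b$, with the following property. On the unit-weight ring of $K\ge m$ domains, give domain $k$ the function $f^*_{(k/K,\dots,k/K)}$. If $1\le s\le c_bm$, then all $b$-bounded networks of width $m+s$ that compute these functions satisfy $\mathcal E(\tilde\Theta)\ge c_b(m/s)\,\mathcal E_0$.*

For large $m$, part (b) and Theorem 3 place the two-unit price on this ring between $cm$ and $Cm\log^4m$. Part (a) shows that trading accuracy for smoothness does not remove the obstruction.

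**Corollary 6 (Regularization Bias).** *Fix $m$ and $b\ge2$. On the $q$-torus instance, minimize*
$$\text{average error}+\tau\,n^{2-q}\mathcal E(\tilde\Theta)$$
*over $b$-bounded networks of width $m+s$. Let $\tau\to0$ with $n\ge\tau^{-1/2}$. The minimum is $\Omega(\sqrt\tau)$ for $(q,s)=(1,0)$ and $\Omega(\tau\log(1/\tau))$ for $(q,s)=(2,1)$. For $s=2$, it is $O(\tau)$ on both instances.*

### 4.4 Discussion

The following picture explains the threshold. With $s$ spare units, the construction breaks down only where $s+1$ rounding decisions tie at once. Randomization makes the probability of being within $t$ of such a tie of order $t^{s+1}$. There the weights change at rate $1/t$. The expected squared rate therefore behaves like $\int_0^1t^{-2}\,t^s\,dt$, which diverges polynomially for $s=0$, diverges logarithmically for $s=1$, and converges for $s=2$.

The averaging in Theorem 3 is essential. For $m\ge6$ and large $n$, every $b$-bounded exact representation of the $3$-torus instance at width $m+2$ has an edge whose length is bounded below independently of $n$ (Appendix A.7). Two spare units make such edges rare enough for a quadratic penalty.

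## 5 PROPOSED ALGORITHM

### 5.1 A Randomized Canonical Form

We describe one layer with $m$ units and $s\le2$. Rescale its signatures to $y_i=3\sqrt D\,\varphi_i/\gamma$, so that $\|y_i-y_{i'}\|_\infty\ge3$ for $i\neq i'$. Points of $\mathbb Z^D$ are called *keys*. The shared randomness consists of independent variables: a standard exponential $E_u$ for each key $u$, and a uniform priority for each pair of a key and a slot $j\le m$.

**Keys.** Let $\lambda_u(y)$ be the barycentric coordinates of $y$ in the standard triangulation of $\mathbb R^D$ with vertex set $\mathbb Z^D$. If $y$ has sorted fractional parts $f_1\ge\dots\ge f_D$, these coordinates are $1-f_1,f_1-f_2,\dots,f_D$. Put $p_u(y)=\lambda_u(y)^2/\|\lambda(y)\|^2$. The *candidates* of unit $i$ are the keys with $p_u(y_i)>0$. They satisfy $\|u-y_i\|_\infty<1$, so different units have disjoint candidates.

**Cells.** A *cell* is a tuple $F=(F_1,\dots,F_m)$ of disjoint, nonempty sets of keys with $\sum_i(|F_i|-1)\le s$. A point of the cell consists of a probability vector on each $F_i$. The cells form a complex $\mathcal K_s$ of vertices, edges, triangles and squares.

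**Orderings.** A vertex gives one key to each unit. Slots $1,\dots,m$ choose in turn, each taking the remaining unit whose key has the highest priority for that slot. This defines an *ordering* $\rho$, a bijection from slots $1,\dots,m$ to units. We identify $\rho$ with the routing that has $Y_{\rho(j),j}=2$ and zeros elsewhere. Let $r(F)$ be the number of slots whose unit is not the same at all vertices of $F$.

**Lemma 7 (Few Units Move).** *Every fixed cell satisfies $\mathbb E\,r(F)^2\le C\log^2(2m)$.*

**Lemma 8 (Filling).** *For every choice of priorities, the vertex orderings extend to a continuous map $\Phi:\mathcal K_s\to\mathcal X(m,m+s)$. This map commutes with permutations of the units and is $Cr(F)$-Lipschitz on each cell $F$.*

---

**Algorithm 1** Routing one layer

**Input:** rescaled signatures $y=(y_1,\dots,y_m)$. **Output:** a routing $Y(y)$.

1. Give each candidate $u$ of unit $i$ the clock $\xi_u=E_u/p_u(y_i)$.
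2. For each unit, let the *winner* be the candidate with the least clock $\xi_i^*$, breaking ties lexicographically. Give each candidate the *gap* $g_u=\xi_u-\xi_i^*$.
3. Let $t$ be the minimum of $1$ and the $(s+1)$-th smallest gap among the losing candidates of all units. If there are at most $s$ losers, set $t=1$.
4. Give each candidate the weight $(1-g_u/t)_+$, and normalize within each unit. If $t=0$, keep only the winners.
5. At most $s$ losers have positive weight, so the weights define a point $\alpha\in\mathcal K_s$. Return $\Phi(\alpha)$.

---

**Lemma 9 (Stability).** *Let $y,y'$ be two tuples of rescaled signatures, and let $\delta=\|y-y'\|>0$. Then*
$$\mathbb E\|Y(y)-Y(y')\|^2\le\begin{cases}C_{m,D}\,\delta,&s=0,\\ C_{m,D}\,\delta^2\log(e+1/\delta),&s=1,\\ CDm\log^2(2m)\,\delta^2,&s=2.\end{cases}$$

We define $\Psi\theta=\theta[Y]$ by running Algorithm 1 on every layer. Given access to the shared variables, this takes a number of operations polynomial in $D$ and the network size. Indeed, each unit has at most $D+1$ candidates, and $\Phi$ is evaluated using $O(r(F)^2)$ orderings and a fixed finite table.

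### 5.2 Transductive Learning

Suppose that each domain has $N$ independent samples and risk $R_k$. Let the loss be $G$-Lipschitz in the parameters on the set of $2b$-bounded networks with widths $m_l+2$. Write $P$ for the number of parameters of such a network and $\mathcal L$ for the graph Laplacian. For $\mu>0$, let $\hat\Theta$ minimize the average empirical risk over these networks, subject to $\mathcal E(\Theta)+\mu\sum_k\|\theta_k\|^2\le S$.

**Corollary 10.** *Let $\theta_1^*,\dots,\theta_K^*$ belong to a $(b,\gamma,D)$-regular class, and let $S\ge\Gamma\mathcal E_0(\Theta^*)+3\mu\sum_k\|\theta_k^*\|^2$. Then*
$$\mathbb E\,\frac1K\sum_k\big(R_k(\hat\theta_k)-R_k(\theta_k^*)\big)\le\frac{2\sqrt2\,G}{K}\sqrt{\frac{PS\operatorname{tr}(\mathcal L+\mu I)^{-1}}{N}}.$$

Consider a unit-weight ring whose neighboring networks are at matching distance $O(1/K)$. With $\mu=K^{-2}$, the trace is $O(K^2)$ and $S=O(1/K)$ suffices. For a fixed architecture, this gives the pooled rate $O(1/\sqrt{NK})$. Without spare units, Theorem 5 can force $S=\Omega(1)$, and the same bound gives only $O(1/\sqrt N)$.

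### 5.3 Inductive Learning

TENON predicts on an unseen domain by averaging source parameters. Because $\Psi$ ignores the graph, it aligns the sources with networks that have not been seen. For a probability vector $\omega$ and any $\theta_0,\theta_1,\dots,\theta_K\in\mathcal N$, Theorem 3 and Jensen's inequality give
$$\mathbb E\Big\|\sum_k\omega_k\Psi\theta_k-\Psi\theta_0\Big\|^2\le\Gamma\sum_k\omega_k\operatorname{dist}(\theta_k,\theta_0)^2 .$$
If the target risk is $G$-Lipschitz on $2b$-bounded networks, the expected risk of the average exceeds that of $\theta_0$ by at most $G$ times the square root of the right side.

## 6 CONCLUSION

For bounded networks with separated units, pairwise similarity yields global parameter smoothness once each layer has two spare units. The factor lost is independent of the domain graph, and no smaller number of spare units has this property.

Some questions remain. We do not treat nearly duplicate units, and our bound degrades as $\gamma\to0$. We do not prove an upper bound matching $m/s$ when $s$ grows. We also do not show that gradient descent finds the aligned solutions.

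## A APPENDIX

### A.1 Proof of Lemma 2

If $A_{ij}>0$, then row $j$ of $B$ is the $i$-th standard basis vector. The rows of $A$ sum to one, so $A\sigma(Bv)=\sigma(v)$ for every $v$. By induction, the widened activations satisfy $A_l\tilde z_l=z_l$. The outputs therefore agree.

Each row of $Y$ has at most $s+1\le3$ nonzero entries. The rows of $A$ have disjoint supports, as do the columns of $B$. Hence $\|A\|_{\rm op}\le1$ and $\|B\|_{\rm op}\le\sqrt3$, which gives both norm bounds. The denominators defining $A$ are at least one, so the same sparsity gives
$$\|A-A'\|+\|B-B'\|\le C\|Y-Y'\|.$$

Finally, write
$$BWA-B'W'A'=B(W-W')A+(B-B')W'A+B'W'(A-A').$$
Each row of $B-B'$ and each column of $A-A'$ has at most two nonzero entries. The three terms thus have norms at most $\sqrt3\|W-W'\|$, $\sqrt2\,b\|B-B'\|$ and $\sqrt6\,b\|A-A'\|$. Biases are treated in the same way. Square and sum over the layers. □

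### A.2 Proof of Lemma 7

Consider two vertices that differ in one unit's key, and run their assignments together. Let $R,R'$ be the sets of keys remaining before some slot chooses, with $|R|=|R'|=a$. We claim that $|R\setminus R'|\le1$ throughout.

If the top key of $R\cup R'$ is common to both sets, both runs take it, and it belongs to the same unit. Otherwise, one run removes its exceptional key and the other removes some key. The claim is preserved in both cases.

Given the past, the second case has probability at most $2/(a+1)$. The number of differing slots therefore has second moment at most $\kappa^2+\kappa$, where $\kappa=\sum_{a=1}^m2/(a+1)$. The vertices of any cell are connected by at most three edges, which proves the lemma. □

### A.3 Proof of Lemma 8

**Step 1: $\mathcal X(r,r+2)$ is simply connected.** A column of a routing lies in a star $\mathcal T$ with one leg of length two for each unit. Let $\ell_i$ be the end of leg $i$. For a set $I$ of units, let $X(I,h)\subset\mathcal T^h$ consist of the tuples in which every $\ell_i$ with $i\in I$ occurs. We show by induction on $h$ that $X(I,h)$ is $(h-|I|-1)$-connected for $h\geq|I|$, where $(-1)$-connected means nonempty.

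This is clear if $I=\emptyset$ or $h=|I|$. Otherwise let $a=h-|I|$, $Z=X(I,h-1)$ and $Z_i=X(I\setminus\{i\},h-1)$. Splitting by the last column gives
$$X(I,h)=(Z\times\mathcal T)\cup\bigcup_{i\in I}(Z_i\times\{\ell_i\}).$$
By induction, $Z$ is $(a-2)$-connected and each $Z_i$ is $(a-1)$-connected. The union of $Z\times\mathcal T$ with the first $Z_i\times\{\ell_i\}$ deformation retracts onto the latter. Each further piece meets the preceding union in a copy of $Z$. A union of two $(a-1)$-connected complexes with $(a-2)$-connected intersection is $(a-1)$-connected [6]. This completes the induction.

**Step 2: vertices and edges.** Permutations of the units act freely on cells, because the sets $F_i$ are disjoint and nonempty. We may therefore define $\Phi$ on one cell per orbit, in order of dimension, and extend by equivariance. Its values at vertices are already equivariant.

Suppose that two orderings differ by exchanging slots $j,j'$. An *elementary path* between them copies $j$ to slot $m+1$, clears $j$, copies $j'$ to $j$, clears $j'$, copies $m+1$ to $j'$, and clears $m+1$. Each of these six moves changes one entry linearly, and the whole path lies in $\mathcal X(m,m+s)$ for $s\geq1$. Its reversal is the elementary path with the roles of $j$ and $j'$ exchanged. We also call constant paths elementary.

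The orderings at the ends of an edge $F$ differ by at most $r(F)$ exchanges among the slots where they disagree. Traverse the corresponding elementary paths in equal times. This is $Cr(F)$-Lipschitz.

**Step 3: combing.** Let $F$ be a two-dimensional cell, so $s=2$. Let $j_1,\dots,j_r$ be its $r=r(F)$ nonconstant slots. If $r=0$, take $\Phi$ constant. Otherwise the boundary is a loop of elementary paths through orderings $\rho^0,\dots,\rho^\ell=\rho^0$, which agree outside these slots. Let $\mathsf s_k$ be the operation that brings unit $\rho^0(j_k)$ into slot $j_k$ by at most one exchange.

We claim that if $\rho,\rho'$ differ by at most one exchange, then so do $\mathsf s_k\rho,\mathsf s_k\rho'$. Suppose that they differ at slots $j,j'$, and let $j''$ be the slot of unit $\rho^0(j_k)$ in $\rho$. If $\{j,j'\}$ and $\{j_k,j''\}$ are disjoint, the results differ exactly at $j,j'$. Otherwise $\{j,j',j_k,j''\}$ has at most three elements. The results agree outside this set and at $j_k$, so they differ in at most two slots. This proves the claim.

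The orderings $\rho^{a,k}=\mathsf s_k\cdots\mathsf s_1\rho^a$ thus label a cylindrical grid in which neighbors differ by at most one exchange. Its bottom row is the boundary loop, and its top row is constantly $\rho^0$. Put elementary paths on all remaining grid edges.

The loop around a grid square moves at most eight of the slots $1,\dots,m$. It is therefore constant or lies in an isometric copy of $\mathcal X(r',r'+2)$ with $r'\le8$. Up to renaming, there are finitely many such loops. By Step 1 and piecewise-linear approximation [18], each has a piecewise-linear filling. Fixing these fillings gives a map on the cylinder with an absolute Lipschitz constant.

Finally, map the outer half of $F$, in radial coordinates, onto this cylinder, and send the inner half to $\rho^0$. Each side of $F$ covers at most $r$ grid edges at constant speed, and the cylinder has height $r$. The result is $Cr$-Lipschitz and has the required boundary values. □

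### A.4 Proof of Lemma 9

Every routing has $\|Y\|^2\le12m$, which settles the case $\delta>1/2$. Assume that $\delta\le1/2$. Move from $y$ to $y'$ along a segment in unit time, and write a dot for the time derivative. The candidate sets of different units remain disjoint.

Put $\ell_u=\dot p_u/p_u$ for each candidate. We have $\|\dot\lambda\|\le2\|\dot y_i\|$ and $\|\lambda\|^2\ge1/(D+1)$. Since $\sqrt p=\lambda/\|\lambda\|$, at all but finitely many times
$$\sum_{u\text{ candidate of }i}p_u\ell_u^2=4\Big\|\tfrac{d}{d\text{time}}\sqrt p\,\Big\|^2\le16(D+1)\|\dot y_i\|^2. \tag{1}$$

**Step 1: a cutoff.** For $0<\varepsilon\le1/4$, let $Y_\varepsilon=\min\{1,(t/\varepsilon-1)_+\}\,Y$. Give noncandidates infinite gaps. The truncated gaps $\min(g_u,1)$ are Lipschitz in time, and so is $t$, which is an order statistic of them. The point $\alpha$ is Lipschitz where $t\ge\varepsilon$, and only finitely many cells are visited. Hence $Y_\varepsilon$ is Lipschitz in time for each realization.

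Fix a time at which (1) holds. Almost surely there are no ties. Let $\mathcal A$ be the set of losers with $g_u\le t$, and put $Z=\sum_{u\in\mathcal A}\dot g_u^2$. Then $\dot t^2\le Z$ and $\|\dot\alpha\|^2\le CZ/t^2$. If $F$ is the current cell, Lemma 8 gives
$$\|\dot Y_\varepsilon\|^2\le Cr(F)^2\,\frac Z{t^2}\,\mathbf 1_{t\ge\varepsilon}+Cm\,\frac Z{\varepsilon^2}\,\mathbf 1_{t\le2\varepsilon}. \tag{2}$$
Let $u\in\mathcal A$ be a candidate of unit $i$, and let $w$ be that unit's winner. Since $\dot\xi_u=-\xi_u\ell_u$ and $\xi_u\le\xi_i^*+1$,
$$\dot g_u^2\le2(1+\xi_i^*)^2(\ell_u^2+\ell_w^2)=:V_u.$$

**Step 2: the probability of near ties.** Condition on all winners and their clocks. This fixes each $V_u$. The losers' gaps are then independent exponentials with rates $p_u$, and these rates sum to at most $m$.

For a loser $u$, let $t_u$ be the minimum of $1$ and the $s$-th smallest gap among the other losers. Set $t_u=0$ if $s=0$, and $t_u=1$ if there are fewer than $s$ other losers. Then $t_u$ is independent of $g_u$, and a union bound gives, for $0<x<1$,
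$$\Pr(t_u\le x)\le\min(1,mx)^s,\qquad \Pr(t\le x)\le(mx)^{s+1}.$$
On the event $u\in\mathcal A$, we have $t=\max(g_u,t_u)$. The density of $g_u$ is at most $p_u$, so
$$\mathbb E\Big[\frac{\mathbf 1_{u\in\mathcal A,\,t\ge\varepsilon}}{t^2}\Big]\le p_u\,\mathbb E\int_0^\infty\frac{dx}{\max(x,t_u,\varepsilon)^2}=2p_u\,\mathbb E\frac1{\max(t_u,\varepsilon)}\le2p_uI_s(\varepsilon),$$
where
$$I_s(\varepsilon)=1+\int_\varepsilon^1\min(1,mx)^s\,x^{-2}\,dx.$$
Here $I_0=1/\varepsilon$, $I_1\le1+m\log(1/\varepsilon)$ and $I_2\le1+2m$. Similarly,
$$\Pr(u\in\mathcal A,\ t\le2\varepsilon)\le2\varepsilon p_u(2m\varepsilon)^s.$$

**Step 3: averaging.** The winner of unit $i$ has law $p(y_i)$ and is independent of $\xi_i^*$, which is standard exponential. By (1),
$$\mathbb E\sum_{u\text{ loser}}p_uV_u\le CD\delta^2.$$
The priorities are independent of the clocks, so Lemma 7 applies conditionally on the current cell. Taking expectations in (2) gives
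$$\mathbb E\|\dot Y_\varepsilon\|^2\le CD\big(\log^2(2m)\,I_s(\varepsilon)+m^{s+1}\varepsilon^{s-1}\big)\delta^2.$$
At each endpoint, $Y_\varepsilon=Y$ unless $t\le2\varepsilon$. Integrating over time and using Cauchy–Schwarz, we obtain
$$\mathbb E\|Y(y)-Y(y')\|^2\le CD\big(\log^2(2m)\,I_s(\varepsilon)+m^{s+1}\varepsilon^{s-1}\big)\delta^2+Cm(m\varepsilon)^{s+1}.$$
For $s=2$, let $\varepsilon\to0$. For $s\le1$, take $\varepsilon=\delta/2$. □

### A.5 Proofs of Theorems 3 and 4

*Theorem 3.* Property 1 is Lemma 2. Permuting the units of layer $l$ by a matrix $\Pi$ replaces $Y_l$ by $\Pi Y_l$, $A_l$ by $\Pi A_l$, and $B_l$ by $B_l\Pi^\top$. These factors cancel in $\theta[Y]$, which proves property 2.

We may therefore assume that $\|\theta-\theta'\|=\operatorname{dist}(\theta,\theta')$. The rescaled signatures then satisfy
$$\sum_l\|y_l-y_l'\|^2\le\frac{9D}{\gamma^2}\operatorname{dist}(\theta,\theta')^2 .$$
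Lemmas 2 and 9 give property 3. Summing over the edges shows that some realization has $\mathcal E\le\Gamma\mathcal E_0$. □

*Theorem 4.* We first make very close signatures identical. Let $T\subset\mathbb R$ be the set of all coordinates of all signatures of the $K$ networks, so that $|T|\le KD\sum_lm_l$. Put
$$\eta_0=\frac{\gamma}{8\sqrt D\,|T|},\qquad F(x)=\int_0^x\mathbf 1\Big\{\min_{a\in T}|v-a|>\eta_0\Big\}\,dv .$$
The function $F$ is $1$-Lipschitz and moves every point by at most $\gamma/(4\sqrt D)$. It takes equal values at points of $T$ within distance $\eta_0$ of each other. Applying it to every coordinate gives signatures with separation $\gamma/2$ on the orbits of the $K$ networks. Run Algorithm 1 with these signatures.

Consider an edge at matching distance $\delta$, and match its two networks optimally. If $\delta\le\eta_0$, the signatures and hence the routings coincide, so the edge costs at most $C\delta^2$. If $\delta>\eta_0$, Lemmas 2 and 9 bound its expected cost by $C'\delta^2/\eta_0$ for $s=0$, and by $C'\delta^2\log(e+1/\eta_0)$ for $s=1$. Since $1/\eta_0\le C'K$, summing over the edges finishes the proof. □

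### A.6 Proof of Theorem 5

**A test matrix.** List the vectors $w_{i,\pm}(z)$, extended by a zero bias, as $e_1(z),\dots,e_m(z)$. For a $b$-bounded network of width $h$ with incoming weights $\hat w_j$ and outgoing weights $a_j$, define
$$U_{ij}(\theta,z)=20\,a_j\big(|\langle\hat w_j,e_i(z)\rangle|-0.95\|\hat w_j\|\big)_+ .$$
It has four properties.

*(U1) Each column has at most one nonzero entry.* Indeed, $|\langle e_i,e_{i'}\rangle|\le3/4$ for $i\ne i'$, and $2\arccos(0.95)<\arccos(3/4)$.

*(U2)* $\|U(\theta,z)-U(\theta',z')\|\le C(b\|\theta-\theta'\|+b^2\sqrt h\,\|z-z'\|_\infty)$. This follows entry by entry, since by (U1) at most two entries change in each column.

*(U3) Adding $1$ to $z_a$ replaces $U$ by $\Pi_aU$,* where $\Pi_a$ exchanges the two rows of pair $a$.

*(U4) If $f(\cdot;\theta)=f_z^*$, then every row sums to one.* Group the units by the line spanned by $\hat w_j$. For each line other than the bias axis, the sum $\sum a_j\|\hat w_j\|$ is determined by the jump of $\nabla f$ across the corresponding hyperplane. It therefore equals $1$ on the lines of the $e_i$ and $0$ on the others. Now $U_{ij}$ is $a_j\|\hat w_j\|$ times a function of the line. That function is $1$ at $e_i$ and vanishes at the other $e_{i'}$ and on the bias axis.

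**The obstruction.** Let $q\le m/2$. We claim that a continuous map $U:\mathbb R^q\to\mathbb R^{m\times(m+q-1)}$ satisfying (U3) in each coordinate has rank less than $m$ somewhere.

Suppose not, and replace the first $q$ pairs of rows by their sums and differences. The rows then embed $L_1\oplus\dots\oplus L_q\oplus\mathbb R^{m-q}$ in the trivial bundle of rank $m+q-1$ over the torus $\mathbb R^q/\mathbb Z^q$. Here $L_a$ is the Möbius line bundle in direction $a$. Let $x_a$ be its first Stiefel–Whitney class, so that $x_a^2=0$. By the Whitney product formula [17], the orthogonal complement has total class $\prod_a(1+x_a)$. Its degree-$q$ part $x_1\cdots x_q$ is nonzero. But the complement has rank $q-1$, a contradiction.

**Part (a).** Constants in this part may depend on $m$ and $b$. Here $h=m+q-1$.

There is $\eta>0$ such that error at most $\eta$ forces every row sum of $U$ to be at least $1/2$. Otherwise, take a sequence of counterexamples with error tending to zero. Their output biases are bounded, and we may take $z\in[0,2]^{m/2}$. A convergent subsequence contradicts (U4). By (U1), the least singular value of $U$ is therefore at least $1/(2\sqrt h)$ on every domain with error at most $\eta$. Call these domains *accurate*.

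Extend the networks periodically to $k\in\mathbb Z^q$, and attach $U(\tilde\theta_k,k/n)$ to the point $k/n$. Let $U^\flat$ be the nearest-point interpolation of these matrices and $U^\sharp$ the multilinear interpolation. Both are bounded, satisfy (U3), and are $2$-periodic. Put $Q=n^{2-q}\mathcal E(\tilde\Theta)+1$. By (U2), with $L^2$ norms taken over a period,
$$\|\nabla U^\sharp\|_2^2\le C'Q,\qquad\|U^\sharp-U^\flat\|_2^2\le C'Q/n^2 .$$

Let $U_\delta$ be the Gaussian smoothing of $U^\sharp$ with Fourier multiplier $e^{-\delta^2|\nu|^2}$. Summing over dyadic $\delta$, we have $\sum_\delta\delta^{-2}(1-e^{-\delta^2|\nu|^2})^2\le C|\nu|^2$. Parseval's identity then gives
$$\sum_{\delta\text{ dyadic},\ 1/n\le\delta\le1}\delta^{-2}\|U^\flat-U_\delta\|_2^2\le C'Q. \tag{3}$$

Each $U_\delta$ satisfies (U3) and is $C'/\delta$-Lipschitz. By the obstruction, it loses rank somewhere. Its least singular value is thus at most $1/(4\sqrt h)$ on a ball of radius $c'\delta$. If $\delta^q\ge C'\beta$, at least half of this ball belongs to accurate domains, and there $\|U^\flat-U_\delta\|\ge1/(4\sqrt h)$. Hence $\|U^\flat-U_\delta\|_2^2\ge c'\delta^q$.

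Substituting into (3) gives $Q\ge c'\sum\delta^{q-2}$, summed over dyadic $\delta$ between $\max(1/n,C'\beta^{1/q})$ and $1$. For $q=1$ and $q=2$, these are the stated bounds.

**Part (b).** Let $U^k=U(\tilde\theta_k,(k/K,\dots,k/K))$ for $0\le k\le K$, where $\tilde\theta_K=\tilde\theta_0$. Put $\Delta_k=U^{k+1}-U^k$, and let $\|\cdot\|_1$ be the entrywise norm. The matrix $U^K$ is $U^0$ with every pair of rows exchanged. By (U1) and (U4),
$$\sum_k\|\Delta_k\|_1\ge\|U^K-U^0\|_1\ge2m.$$

Each $U^k$ has at most $m+s$ nonzero entries, so all but at most $s$ of its rows are standard basis vectors. The rows that are exceptional in $U^k$ or $U^{k+1}$ contain at most $6s$ nonzero entries of $\Delta_k$. Every other entry of $\Delta_k$ is $0$ or $\pm1$. Therefore
$$\|\Delta_k\|_1\le\sqrt{6s}\,\|\Delta_k\|+\|\Delta_k\|^2 .$$
With $V=\sum_k\|\Delta_k\|^2$, we obtain $2m\le\sqrt{6sKV}+V$. Since $K\ge m$, this gives $V\ge m^2/(6sK)$.

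On the other hand, (U2) gives $V\le Cb^2\mathcal E(\tilde\Theta)+Cb^4(m+s)/K$. For $s\le c_bm$, the last term is at most half of the lower bound on $V$. Hence $\mathcal E(\tilde\Theta)\ge cm^2/(b^2sK)$. Finally, $\mathcal E_0\le\pi^2m/(2K)$, and the claim follows after decreasing $c_b$. □

### A.7 Proofs of the Remaining Claims

*Corollary 6.* If the average error is at least $\sqrt\tau$, both lower bounds hold. Otherwise Markov's inequality gives $\beta\le\sqrt\tau/\eta$, and Theorem 5(a) applies. For $s=2$, Theorem 3 gives zero error and $n^{2-q}\mathcal E=O(1)$. □

*The claim in Section 4.4.* Take $q=3$ and $h=m+2$. By (U1) and (U4), the matrices at grid points have least singular value at least $1/\sqrt h$. Suppose that $n$ is large and every edge is shorter than a small constant depending on $m$ and $b$. Then (U2) shows that $U^\sharp$ has rank $m$ everywhere, contradicting the obstruction. □

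*Corollary 10.* By Theorem 3, the feasible set contains a family computing the functions of $\Theta^*$, chosen independently of the samples. By symmetrization, the expected excess risk is at most twice the Rademacher complexity of the loss class.

The vector contraction inequality [15] states that if each $\psi_i$ is $G$-Lipschitz as a function of a vector $v_i$, then
$$\mathbb E\sup\sum_i\epsilon_i\psi_i(v_i)\le\sqrt2\,G\,\mathbb E\sup\sum_i\langle\boldsymbol\epsilon_i,v_i\rangle,$$
where the $\epsilon_i$ are independent signs and the $\boldsymbol\epsilon_i$ are independent sign vectors. It bounds the excess risk by
$$\frac{2\sqrt2\,G}{KN}\,\mathbb E\sup_\Theta\sum_k\langle\zeta_k,\theta_k\rangle,$$
where each $\zeta_k$ is a sum of $N$ independent sign vectors in $\mathbb R^P$. By Cauchy–Schwarz for the quadratic form $(\mathcal L+\mu I)\otimes I_P$, the expectation is at most $\sqrt{SNP\operatorname{tr}(\mathcal L+\mu I)^{-1}}$. □
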